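# Why Is the Simplex Optimal in Contrastive Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Dikkala and Kamath (ICML 2022) proved that, for equally likely and non-overlapping latent classes, the population contrastive loss is minimized by sending the classes to the vertices of a regular simplex, whatever the number of negative samples. Existing proofs first reduce to one vector per class and then optimize these vectors. Is that reduction needed? We prove the full theorem, including uniqueness, without it. We replace the loss by its supporting hyperplane at the simplex, after which only two expectations remain, each involving a single negative sample. The same inequality bounds the intra-class variance of near-optimal representations and gives a uniqueness result for the hinge loss.

## 1 Introduction

Contrastive learning, or noise contrastive estimation (NCE), trains a representation to place an input closer to a similar "positive" input than to $k$ random "negative" ones. In the latent class model of Saunshi et al. (2019), a negative may come from the same class as the input. Such *collisions* led Saunshi et al. (2019) and Ash et al. (2022) to suggest that a large $k$ is harmful.

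The main theorem of Awasthi et al. (2022, Theorem 3.8) shows that exact minimizers of the population loss suffer no such harm when the classes are equally likely and do not overlap. A regular simplex is optimal for every $k$, and it is the only optimum if the loss is strictly convex.

Their proof collapses the classes one at a time and then averages over all permutations of the classes. The simplest later proof that we know, by Jiang et al. (2023), passes to the class means and bounds their average inner product. Both proofs go through a configuration of one vector per class, which prompts us to ask:

> *Can an arbitrary representation be compared with the simplex in a single step?*

**Our Contributions.** We show that it can.

- In Section 3.1 we prove the theorem from one pointwise inequality. The expectation of this inequality gives optimality, and its equality case gives uniqueness. The only outside fact needed is that a convex function has supporting hyperplanes.
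- In Section 3.2 we recover the conclusion that downstream performance does not depend on $k$.
- In Section 3.3 we draw two further consequences from the same inequality. These are not needed for the main theorem.

## 2 Contrastive Learning with Latent Classes

Let $\mathcal C$ be a set of $C\ge 2$ classes with a distribution $\rho$. Each class $y$ has a distribution $\mathcal D_y$ on an input space $\mathcal X$. For $k\ge1$, an NCE sample is drawn in two steps.

- Draw the classes $c,c_1,\dots,c_k$ independently from $\rho$.
- Given these, draw $x,x^+\sim\mathcal D_c$ and $x_i^-\sim \mathcal D_{c_i}$ for $1\le i\le k$, all independently.

All expectations below are over this sample.

**NCE objective.** A representation is a measurable map $f:\mathcal X\to\mathbb S^{d-1}$. A loss is a function $\ell:\mathbb R^k\to\mathbb R$, called *non-increasing* if it is so in each coordinate.

**Definition 2.1.** The *margins* $V=(V_1,\dots,V_k)$ and the *NCE loss* of $f$ are
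$$
V_i:=f(x)^\top\big(f(x^+)-f(x_i^-)\big),\qquad \mathcal L^{(k)}_{\rm NCE}(f):=\mathbb E\,\ell(V).
$$

The usual choices, for a scale $\beta>0$, are the logistic loss $\log(1+\sum_i e^{-\beta v_i})$ and the hinge loss $\max\{0,1-\beta\min_i v_i\}$. Both are convex and non-increasing, and the first is strictly convex. Since $V$ is bounded, every convex loss has a finite expectation.

**Supporting hyperplanes.** A convex function $\ell:\mathbb R^k\to\mathbb R$ has a subgradient at every point $v^*$ (Rockafellar, 1970, Theorem 23.4). Writing it as $-g$, we have
$$
\ell(v)\ \ge\ \ell(v^*)+g^\top(v^*-v)\qquad\text{for all }v\in\mathbb R^k. \tag{1}
$$
If $\ell$ is non-increasing, taking $v=v^*+e_i$ shows that $g_i\ge0$. If $\ell$ is strictly convex, equality holds only at $v=v^*$, since otherwise (1) would fail at the midpoint of $v$ and $v^*$.

### 2.1 Related Work

Papyan et al. (2020) observed the simplex structure in supervised classifiers, and Graf et al. (2021) proved it optimal for a supervised contrastive loss on finite samples. For the population NCE loss, the theorem is due to Awasthi et al. (2022). They assume that $\ell$ also satisfies a coordinate-substitution inequality (their Property 3.2).

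The work closest to ours is Jiang et al. (2023, Theorem 3). They shortened the proof and removed the substitution hypothesis, so the absence of that hypothesis below is not new. Nguyen et al. (2026) study non-uniform $\rho$ through a convex program over the Gram matrix of the class means.

We borrow several ingredients. Separating colliding from non-colliding negatives goes back to Saunshi et al. (2019). Awasthi et al. (2022) use the fact that a colliding margin has mean zero, and Jiang et al. (2023) use the independence of the collision indicators under uniform $\rho$. Bounding an energy below by an affine function that touches it at the candidate optimum is the degree-one case of the linear programming method for points on spheres (Yudin, 1993; Cohn and Kumar, 2007). Our contribution is the way these ingredients are combined, which Section 4 compares with the earlier proofs.

## 3 Structural Results

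### 3.1 Uniform, non-overlapping latent classes

We work under the two assumptions of Awasthi et al. (2022).

**Assumption 3.1 (Non-Overlapping Latent Classes).** The supports of the distributions $\mathcal D_y$ partition $\mathcal X$. We write $c(x)$ for the class whose support contains $x$.

**Assumption 3.2 (Uniform Latent Classes).** Every class has probability $1/C$ under $\rho$.

**Definition 3.3 (Simplex ETF Representation).** A *Simplex Equiangular Tight Frame (ETF)* representation is a map $x\mapsto u_{c(x)}$, where the unit vectors $u_y$ satisfy $u_y^\top u_z=-1/(C-1)$ for all $y\neq z$. An *almost* Simplex ETF representation is one that agrees with such a map almost surely.

These representations exist exactly when $d\ge C-1$. We assume this throughout, as the original statement implicitly does.

**Theorem 3.4 (Awasthi et al., 2022).** *Let Assumptions 3.1 and 3.2 hold, let $k\ge1$, and let $\ell$ be convex and non-increasing. Then every (almost) Simplex ETF representation minimizes $\mathcal L^{(k)}_{\rm NCE}$. If $\ell$ is strictly convex, there are no other minimizers.*

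Let $I_i:=\mathbf 1[c_i=c]$ indicate that the $i$-th negative collides. Every Simplex ETF representation has the margins
$$
V_i^*:=\tfrac{C}{C-1}\,(1-I_i),
$$
and hence the loss $\mathcal L^*:=\mathbb E\,\ell(V^*)$. Now let $f$ be any representation, with margins $V$ on the same sample, and put $\Delta:=V^*-V$. The theorem rests on the following claim about a single negative.

**Claim 3.5.** *For each $i$, we have $\mathbb E[I_i\Delta_i]=0$ and*
$$
\mathbb E[\Delta_i]\ =\ \delta(f):=\mathbb E\big[1-f(x)^\top f(x^+)\big]+\big\|\mathbb E f(x)\big\|^2\ \ge\ 0 .
$$

*Proof.* Given $I_i=1$, we have $V_i^*=0$, and swapping $x^+$ with $x_i^-$ negates $V_i$ while preserving the distribution. This gives the first identity. For the second, $\mathbb E V_i^*=1$ because $\mathbb E I_i=1/C$, and $\mathbb E[f(x)^\top f(x_i^-)]=\|\mathbb E f(x)\|^2$ because $x$ and $x_i^-$ are i.i.d. Finally, $\delta(f)\ge0$ because $f(x)^\top f(x^+)\le1$. ∎

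*Proof of Theorem 3.4.* At each possible value of $V^*$, fix a vector $g\ge0$ as in (1). Then $g$ is a function of $I_1,\dots,I_k$, and on every sample
$$
\ell(V)\ \ge\ \ell(V^*)+\sum_{i=1}^k g_i\Delta_i. \tag{2}
$$

*Optimality.* Any function of a bit is affine in that bit. So $g_i=a_i+b_iI_i$, where $a_i\ge 0$ and $b_i$ are functions of the other indicators $(I_j)_{j\ne i}$. As $\rho$ is uniform, these indicators are i.i.d. Bernoulli$(1/C)$ given any value of $(c,c_i,x,x^+,x_i^-)$. They are therefore independent of $(I_i,\Delta_i)$. Taking expectations in (2) and using Claim 3.5,
$$
\mathcal L^{(k)}_{\rm NCE}(f)-\mathcal L^*\ \ge\ \sum_{i=1}^k\Big(\mathbb E[a_i]\,\mathbb E[\Delta_i]+\mathbb E[b_i]\,\mathbb E[I_i\Delta_i]\Big)\ =\ \delta(f)\sum_{i=1}^k\mathbb E[a_i]\ \ge\ 0. \tag{3}
$$

*Uniqueness.* If $f$ is a minimizer, then (3) is tight, so (2) is almost surely an equality. For strictly convex $\ell$, this means that $V=V^*$ almost surely.

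In particular $\delta(f)=\mathbb E[\Delta_1]=0$, so $f(x)=f(x^+)$ almost surely. Since $x$ and $x^+$ are i.i.d. given their class, $f$ almost surely equals a constant unit vector $u_y$ on each class $y$. For $y\ne z$, the event $\{c=y,\ c_1=z\}$ has positive probability, and on it $V_1=V_1^*$ reads $1-u_y^\top u_z=C/(C-1)$. Thus $u_y^\top u_z=-1/(C-1)$. ∎

The proof applies unchanged to representations with values in the unit ball, since there too $f(x)^\top f(x^+)\le1$, with equality only for equal unit vectors.

### 3.2 Downstream performance of NCE optimal representations

The supervised loss of $f$ is that of the best norm-bounded linear classifier built on it:
$$
\mathcal L_{\rm sup}(f):=\inf_{\|w_y\|\le1,\ y\in\mathcal C}\ \mathbb E\ \ell\Big(\big(f(x)^\top(w_c-w_y)\big)_{y\ne c}\Big).
$$
Take the logistic loss in both objectives. By Theorem 3.4, the NCE minimizers for every $k$ are the almost Simplex ETF representations. Any two simplices have the same Gram matrix, so they differ by an orthogonal map. Applying that map to the $w_y$ shows that their supervised losses agree. Hence $\mathcal L_{\rm sup}$ takes the same value at all NCE minimizers, for all $k$.

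### 3.3 Near-optimal representations and the hinge loss

The first term of $\delta(f)$ equals $\frac12\mathbb E\|f(x)-f(x^+)\|^2$. This is the average intra-class variance, which Awasthi et al. (2022) measure in their experiments. Inequality (3) bounds it with a constant independent of $k$, $C$ and $d$.

**Corollary 3.6.** *Under Assumptions 3.1 and 3.2, for the logistic loss and every representation $f$,*
$$
\delta(f)\ \le\ \frac{2e^{2\beta}}{\beta}\Big(\mathcal L^{(k)}_{\rm NCE}(f)-\mathcal L^*\Big).
$$

The hinge loss is not strictly convex, so the uniqueness part of Theorem 3.4 does not cover it. The equality case of (2) can still identify its minimizers.

**Corollary 3.7.** *Under Assumptions 3.1 and 3.2, for the hinge loss with $k\ge2$ and $0<\beta\le1-1/C$, every minimizer of $\mathcal L^{(k)}_{\rm NCE}$ is an almost Simplex ETF representation.*

Both corollaries follow by writing down $g$. The proofs are in Appendix A.

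## 4 Comparing our Proof with Prior Work

**Comparing with the original proof.** Awasthi et al. (2022) first map one class to the image of a random member of that class. A case analysis, using Jensen's inequality and the substitution hypothesis, shows that this does not increase the expected loss. They repeat the step for each class. They then construct an equiangular representation, compare with it by applying Jensen's inequality over permutations of the classes, and optimize the common angle. Uniqueness requires examining equality at each stage.

None of these intermediate representations appears in Section 3.1. Their first stage also gives a separate collapse theorem for non-uniform $\rho$, which we neither use nor reprove.

**Comparing with the proof by class means.** Jiang et al. (2023) bound the loss by a chain of four inequalities:

1. Jensen's inequality given all the labels, which introduces the class means $\mu_y$.
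2. Jensen's inequality again, given the collision indicators.
3. Monotonicity, with $\|\mu_y\|\le1$.
4. Monotonicity again, after rewriting the sum of $\mu_y^\top\mu_z$ over distinct classes by completing the square.

Their equality condition concerns the class means, and the collapse of each class is deduced from it afterwards.

The underlying facts in our proof are the same. A supporting hyperplane is the usual way to prove Jensen's inequality, and all three proofs use the nonnegativity of the squared norm of the centroid. The saving comes from applying convexity once, at a point $V^*$ that does not depend on $f$. What remains is linear, so the negatives can be treated one at a time.

Moreover, because collisions contribute zero, we need only the *unconditional* mean of a margin, in which $x$ and $x_i^-$ are independent. This removes the class means and the sum over pairs of distinct classes. Finally, there is no chain of inequalities to retrace for uniqueness: equality in (2) says directly that $f$ has the margins of the simplex.

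Our argument depends on uniformity, which makes the collision probability the same for every class. It does not address the conjecture of Awasthi et al. (2022) on downstream performance for non-uniform $\rho$.

## A Proofs of the Corollaries

### A.1 Near-optimal representations

*Proof of Corollary 3.6.* For the logistic loss, $g=-\nabla\ell(V^*)$. Since $0\le V_j^*\le2$ for all $j$,
$$
g_i=\frac{\beta e^{-\beta V_i^*}}{1+\sum_j e^{-\beta V_j^*}}\ \ge\ \frac{\beta e^{-2\beta}}{k+1}.
$$
The same bound holds for $a_i$, which is the value of $g_i$ when $I_i$ is set to $0$. Hence $\sum_i\mathbb E[a_i]\ge\frac{k}{k+1}\beta e^{-2\beta}\ge\frac12\beta e^{-2\beta}$, and (3) gives the result. ∎

### A.2 The hinge loss

*Proof of Corollary 3.7.* For all $v$,
$$
\ell(v)\ \ge\ 1-\beta\min_i v_i\ \ge\ 1-\frac\beta k\sum_i v_i .
$$
The two ends can agree only if all the $v_i$ are equal. They do agree when every $v_i$ is $C/(C-1)$, because $\beta\le1-1/C$. So on the event that no negative collides, we may take $g=(\beta/k,\dots,\beta/k)$ in (2). This choice gives $\mathbb E[a_i]\ge(\beta/k)(1-1/C)^{k-1}>0$.

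Let $f$ be a minimizer. By (3), $\delta(f)=0$. Hence $f$ almost surely equals a constant unit vector $u_y$ on each class $y$, and $\sum_y u_y=0$.

Also, (2) is almost surely an equality, so $V_1=V_2$ almost surely when no negative collides. For each $y$, the $C-1$ numbers $u_y^\top u_z$ with $z\neq y$ are therefore equal. Their sum is $-\|u_y\|^2=-1$, so each is $-1/(C-1)$. ∎

Neither hypothesis of Corollary 3.7 can simply be dropped. If $k=1$ and $\beta\le1/2$, the NCE loss equals $1-\beta+\beta\,\delta(f)$, so for $C=4$ the vertices of a square centered at the origin are also optimal. If $\beta>1-1/C$, a small perturbation of the simplex keeps all non-colliding margins above $1/\beta$ and leaves the loss unchanged.
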